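# A Local–Global Theorem for World Models: A Few Goals Determine the Dynamics, Even Without $Q$-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained on a few position goals appear to encode the dynamics of variables that are never rewarded. Letcher et al. (2026) observed this and proposed it as a *local–global hypothesis*. We prove it for generic stochastic MDPs with continuous states. Each transition law belongs to a known $p$-parameter family, such as Gaussians with unknown mean, and its parameter is an unknown Lipschitz function of the state and action. For any $p+1$ independent rewards, even if they all involve a single coordinate, the optimal $Q$-values determine almost every world. This number of goals is optimal. We then dispense with $Q$-values. Given at least three actions, the policy of an entropy-regularised agent on $2p$ goals determines almost every world, and any policy with regret $\varepsilon$ determines it to error $O(\sqrt\varepsilon)$. Finally, on every causal graph, such an agent generically encodes the mechanisms of exactly the ancestors of the rewarded variable.

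## 1 Introduction

Letcher et al. [1] showed that a transition kernel can be extracted from goal-conditioned $Q$-values by solving the Bellman equation for the kernel, a procedure they call $P$-learning. Their experiments go well beyond their guarantees. For stochastic continuous MDPs, their theorems need infinitely many goals, rewards that see every coordinate, and a policy that ignores the goal. In their continuous-control experiments, agents optimised just four position goals, and the extracted model also predicted velocities.

A second gap concerns what the agent must reveal. Extraction from behaviour alone is possible with large families of multi-step goals designed to test transition probabilities [2]. For ordinary rewards, Batra [3] found an obstruction: distinct finite MDPs can share their optimal actions, and even their advantages, for every state–action reward. We therefore ask:

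> *Does competence at a few ordinary, local goals determine a model of the whole environment?*

The answer cannot be yes for every environment, since a variable may have no influence on any reward. We prove that it is yes for almost every environment whose noise belongs to a given finite-dimensional family.

**For value-based agents**, any $p+1$ independent goals suffice (Theorem 1). The agent optimises each goal separately, with or without entropy regularisation, and the rewards may be discontinuous.

**For policy-based agents**, the action probabilities suffice (Theorem 2). With at least $p+2$ actions they need only $p+1$ goals, exactly as many as $Q$-values do.

**For structured worlds**, information travels backwards along causal paths of any length, and reaches nothing else (Theorem 3).

The common tool is a transversality theorem for the Bellman optimality equation (Section 3). Earlier work is discussed in Section 5, and all proofs are in the appendices.

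## 2 Background

**Agents.** Let $\mathcal S=[0,1]^d$, $\mathcal A=\{1,\dots,m\}$ and $\gamma\in(0,1)$. Goals are known bounded measurable rewards $r_1,\dots,r_L:\mathcal S\to\mathbb R$. They are **independent** if no non-trivial linear combination is almost everywhere constant. Indicators of disjoint intervals in the first coordinate are an example, provided they leave some interval uncovered.

Fix a temperature $\alpha\ge0$. Put $\operatorname{smax}(q)=\alpha\log\sum_a e^{q_a/\alpha}$ if $\alpha>0$, and $\operatorname{smax}(q)=\max_a q_a$ if $\alpha=0$. The optimal values are the unique bounded solution of
$$Q_l(s,a)=\int(r_l+\gamma V_l)\,dP(\cdot\mid s,a),\qquad V_l(s)=\operatorname{smax}Q_l(s,\cdot).$$
The advantage is $A_l=Q_l-V_l$. The policy $\pi_l$ is $e^{A_l/\alpha}$ if $\alpha>0$, and is greedy and deterministic if $\alpha=0$. We drop the index $l$ to denote vectors in $\mathbb R^L$. The **regret** of policies $\tilde\pi=(\tilde\pi_l)$ is $\max_l\int(V_l-V_l^{\tilde\pi})\,ds$, where $V_l^{\tilde\pi}$ is the entropy-regularised value of $\tilde\pi_l$.

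**Worlds.** Fix polynomials $\varphi_0,\dots,\varphi_p$ such that $\varphi_1,\dots,\varphi_p$ are linearly independent modulo constants and their span contains the coordinates. In particular $p\ge d$. For $\theta\in\mathbb R^p$, define a probability density on $\mathcal S$ by
$$k(\theta,x)\propto\exp\Big(\varphi_0(x)+\sum_{j=1}^p\theta_j\varphi_j(x)\Big).$$
The basic example is the **Gaussian family**, $N(\theta,\sigma^2I)$ conditioned on $\mathcal S$, with $p=d$ and any $\sigma>0$. Quadratic terms allow unknown covariances, and higher degrees approximate any positive continuous density.

A **world** is a Lipschitz map $f=(f_1,\dots,f_m):\mathcal S\to(\mathbb R^p)^m$. Its kernel is $P(dx\mid s,a)=k(f_a(s),x)\,dx$. No parametric form is imposed on $f$.

Some restriction on the noise is unavoidable with finitely many goals. Adding to a transition density a small bounded function orthogonal to $1$ and to every $r_l+\gamma V_l$ changes no $Q$-value.

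**Almost every world.** Take any world $f^\circ$, any amplitude $\tau>0$ and any $\beta>d+1$. Add to each scalar component of $f^\circ$ an independent copy of
$$\xi(s)=\tau\sum_{\kappa\in\mathbb Z^d}(1+|\kappa|)^{-\beta}\big(g_\kappa\cos(\pi\kappa\cdot s)+g'_\kappa\sin(\pi\kappa\cdot s)\big),\tag{1}$$
where the $g_\kappa,g'_\kappa$ are independent standard normals. This Matérn-type series converges in $C^1$. A property holds for **almost every world** if it holds with probability one for every choice of $(f^\circ,\tau,\beta)$.

## 3 Bellman Transversality

Write $Kh(\theta)=\int k(\theta,x)h(x)\,dx$. The Bellman equation becomes
$$Q(s,a)=u(f_a(s)),\qquad u:=K(r+\gamma V):\mathbb R^p\to\mathbb R^L.\tag{2}$$
The map $u$ is computable from $Q$, and $P$-learning inverts it. A generic map into enough dimensions is injective. However, $u$ is not freely chosen: its $L$ coordinates solve optimal control problems in one shared world. We show that it nevertheless obeys the dimension counts of a generic map.

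A **probe** is a finite linear combination of quantities $f_{a,j}(s)$, $u_l(\theta)$ and $\partial_ju_l(\theta)$. A **system of $J$ equations in $n$ unknowns** equates $J$ probes to $J$ numbers. Its points, coefficients and right-hand sides are locally Lipschitz functions of an unknown $t$ in a locally compact set $X\subset\mathbb R^n$. For each $t$, the probes must be linearly independent as formal combinations.

**Proposition 1 (Bellman transversality).** *Fix independent rewards, $\alpha\ge0$, and a system with $J>n$. For almost every world, the system has no solution.*

The idea is as follows. Transition noise makes $u$ analytic, so $u$ can be described to precision $\varepsilon$ with $\operatorname{polylog}(1/\varepsilon)$ bits. A world drawn from (1) has far more independent detail. It therefore satisfies no non-trivial analytic relation, even one built from its own value functions.

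In any such identity we may then replace $f(s)$ by a free variable. Giving all actions the same value of that variable removes the policies from the identity. This is how we handle goal-conditioning.

## 4 Theoretical Results

**Table 1.** Sufficient numbers of goals for almost every world.

| Observed | Rewards | Uniqueness | Stability |
|---|---|---|---|
| $Q$-values, $\alpha\ge0$ | any independent | $p+1$ | $2p+1$ |
| Policy, $\alpha>0$, $m\ge3$ | any independent | $p+\lceil p/(m-2)\rceil$ | $2p$ |
| Either, on a causal graph, $\alpha>0$ | generic, on one variable | as above, with $p$ the number of ancestors | not treated |

### 4.1 From $Q$-Values

**Theorem 1 (Local–global).** *Fix $\alpha\ge0$ and any $L$ independent rewards. For almost every world $f$:*

*(a) If $L\ge p+1$, no other world has the same $Q$-values.*

*(b) Suppose $L\ge2p+1$, and let $\Theta\subset\mathbb R^p$ be a compact set containing every $f_a(s)$. There is $C<\infty$ such that, whenever $\|\tilde Q-Q\|_\infty\le\varepsilon$, every $P$-learning solution*
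$$\tilde f_a(s)\in\arg\min_{\theta\in\Theta}\big|K(r+\gamma\operatorname{smax}\tilde Q)(\theta)-\tilde Q(s,a)\big|$$
*satisfies $\|\tilde f-f\|_\infty\le C\varepsilon$.*

With Gaussian noise, $d+1$ indicator goals on one coordinate thus determine the dynamics of all $d$ coordinates. Only the true world needs to be generic. The competing world is arbitrary.

### 4.2 From Policies

A policy determines $Q(s,a)$ only up to an unknown function of $s$ for each goal. The map $u$ is then unknown, and (2) can no longer be inverted one state at a time.

**Theorem 2 (Behaviour determines the world).** *Fix $m\ge3$, $\alpha\ge0$ and any $L$ independent rewards. For almost every world $f$:*

*(a) If $L\ge p+p/(m-2)$, no other world has the same advantages. In particular, if $\alpha>0$, no other world has the same policies.*

*(b) Suppose $\alpha>0$ and $L\ge2p$. Let $\mathcal F\ni f$ be the set of worlds whose supremum norm and Lipschitz constant are at most a given bound. There is $C<\infty$ such that, for any policies $\tilde\pi$ with regret at most $\varepsilon$, every*
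$$\tilde f\in\arg\min_{f'\in\mathcal F}\|\pi^{f'}-\tilde\pi\|_{L^2}$$
*satisfies $\|\tilde f-f\|_{L^2}\le C\sqrt\varepsilon$. Here $\pi^{f'}$ denotes the optimal policies of $f'$.*

Part (b) does not assume that the agent has a value function. Since the transition densities are bounded, the simulation lemma also makes planning in $\tilde f$ optimal to within $O(\sqrt\varepsilon)$, from a uniform start, for every new reward bounded by one.

For example, take two state variables, Gaussian noise, three actions and four independent position goals. Both parts apply. These are the counts in the `MountainCar` experiment of [1], although that environment is deterministic and its goals terminate.

### 4.3 Causal Graphs

Perturbation (1) lets each variable influence every other directly. We now forbid this. Use the Gaussian family and fix a directed graph on $\{1,\dots,d\}$ with non-empty parent sets $\operatorname{pa}(i)$. Self-loops and cycles are allowed.

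Require $f_{a,i}$ to depend only on $s_{\operatorname{pa}(i)}$, and perturb it by a series (1) in those variables alone. Let the rewards be $r_l(x)=r_l^\circ(x_1)+\xi_l(x_1)$, where $r_l^\circ$ is bounded and measurable and the $\xi_l$ are further independent one-variable series. Let $I$ be the set of ancestors of variable $1$, including itself.

**Theorem 3 (Agents model exactly the ancestors of their goals).** *Let $\alpha>0$.*

*(a) The $Q$-values and policies are those of the restricted world $f_I$ on $[0,1]^I$. They do not depend on $f_{a,i}$ for $i\notin I$.*

*(b) Almost surely, the conclusions of Theorems 1(a) and 2(a) hold for $f_I$, under their conditions on $L$ and $m$ with $p=|I|$.*

Uniqueness in (b) is among all worlds on $[0,1]^I$, so the edges between ancestors need not be known.

### 4.4 Sharpness

**Proposition 2.**

*(a) For any $L<p$ independent rewards, almost every world shares its $Q$-values with another world.*

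*(b) For some $p$ independent rewards, the same is true on a non-empty open set of worlds.*

*(c) If $\alpha=0$, then for any finite set of independent rewards, all worlds in some non-empty open set share their greedy policies.*

*(d) No decoder improves the exponent $1/2$ in Theorem 2(b) uniformly over a neighbourhood of $f$.*

## 5 Related Work

**World models from values.** Value equivalence was formalised by Grimm et al. [4]. The closest work is [1], from which we take $P$-learning, the test functions $r+\gamma V$ and the local–global hypothesis. It proves that $2d+1$ generic Gaussian goals suffice for deterministic dynamics with an unconditional policy and analytic values. Its stochastic continuous theorems cover arbitrary kernels, with infinitely many goals and unconditional policies.

**World models from behaviour.** The extraction theorem of Richens et al. [2] has been extended to stochastic policies, average regret and partial observability [5–7]. These results query the agent on specially constructed tests, whereas ours accept any fixed independent state rewards. Batra's ambiguity [3] concerns unrestricted finite kernels, and he shows that rewards on whole transitions $(s,a,s')$ usually remove it.

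Reddy et al. [8] fit dynamics to soft-optimal behaviour. They note that the fit need not be unique and propose multiple tasks as a remedy. The decoder in Theorem 2(b) is an idealised version of theirs, and the theorem says how many tasks suffice. An et al. [9] identify beliefs about transitions from choice probabilities, using variation over time or in auxiliary state variables. Zhang et al. [10] use the ancestors of the reward as a state abstraction, which corresponds to the easy part (a) of Theorem 3.

**Generic embeddings.** Counts of the form $2p+1$ and $p+1$ are familiar from delay embeddings [11, 12] and analytic identification [13]. Proposition 1 is modelled on multijet transversality [14]. Separating smooth from analytic functions by metric entropy goes back to Vitushkin and to Kolmogorov and Tikhomirov [15].

## 6 Conclusion

In a generic stochastic world, the number of goals needed to determine the dynamics is set by the number of parameters in one transition law. The goals may be local, and the agent need only reveal its action probabilities.

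**Limitations.** The noise family must be known. We do not cover exactly deterministic dynamics, terminating goals or partial observability. Our theorems are generic, so they do not decide the conjecture in [1] about all kernels and infinite goal families. The stability constants depend on the world and are not explicit. We make no efficiency claim for the policy decoder.

**Future Work.** Open problems include the optimal number of goals for policies when $2\le m<p+2$, and a version of Theorem 3 with unperturbed rewards.

## References

[1] A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, O. Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173.

[2] J. Richens, T. Everitt, D. Abel. General agents need world models. ICML, 2025.

[3] N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

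[4] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.

[5] S. Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146.

[6] A. Nayebi. What capable agents must know. arXiv:2603.02491.

[7] K. Goyal, S. Yadav. From goal competence to predictive world models in POMDPs. arXiv:2612.45693.

[8] S. Reddy, A. D. Dragan, S. Levine. Where do you think you're going? Inferring beliefs about dynamics from behavior. NeurIPS, 2018.

[9] Y. An, Y. Hu, R. Xiao. Dynamic decisions under subjective expectations: A structural analysis. cemmap working paper CWP11/18, 2018.

[10] A. Zhang et al. Invariant causal prediction for block MDPs. ICML, 2020.

[11] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. J. Stat. Phys. 65, 1991.

[12] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. Nonlinearity 33, 2020.

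[13] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. arXiv:math/0111135.

[14] M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[15] A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.

[16] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 1988.

## Appendix A. Supporting Results

"Analytic" means real-analytic. We use Łojasiewicz's theorem in the following form [16]: *the zero set of an analytic map on an analytic manifold is a countable union of connected analytic submanifolds.* If the manifold is connected and the map is not identically zero, these submanifolds have smaller dimension.

### A.1 The Noise Family

**Lemma 1.**

*(a) $Kh$ is analytic on $\mathbb R^p$ for $h\in L^1(\mathcal S)$. For a finite signed measure $\mu$ with compact support, $\int k(\theta,\cdot)\,\mu(d\theta)$ extends analytically to $\mathbb R^d$.*

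*(b) If $Kh$ is constant, then $h$ equals that constant almost everywhere.*

*(c) For distinct points $\theta_i$, the functions $k(\theta_i,\cdot)$ and $\partial_jk(\theta_i,\cdot)$ are linearly independent. Here $\partial_j$ differentiates the parameter.*

*Proof.* (a) The formula for $k$ is analytic on $\mathbb R^p\times\mathbb R^d$, and both integrals are over compact sets.

(b) Subtract the constant. Then $\int he^{\varphi_0}e^{\lambda\cdot x}dx=0$ for all $\lambda\in\mathbb R^d$, so $h=0$.

(c) Write $\varphi=(\varphi_1,\dots,\varphi_p)$. A linear relation has the form $\sum_iq_i(x)e^{\theta_i\cdot\varphi(x)}=0$ on $\mathbb R^d$, where $q_i\in\operatorname{span}(1,\varphi_1,\dots,\varphi_p)$. The polynomial $q_i$ vanishes only if all coefficients at $\theta_i$ vanish.

Suppose some $q_i\ne0$. Choose a line on which the non-zero $q_i$ stay non-zero and the differences of the exponents stay non-constant. At infinity along this line one term dominates the others, a contradiction. ∎

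### A.2 Generic Worlds Satisfy No Analytic Relation

Put $\rho(s)=(s,r(s))$, and write $y=(y_1,\dots,y_m)\in\mathbb R^{pm}$. Call $f$ **wild** if, for every analytic function $H(\rho,y)$ on any open set, the set of $s$ with
$$H(\rho(s),f(s))=0,\qquad\nabla_yH(\rho(s),f(s))\ne0$$
is null. Since this quantifies over all $H$, we may later choose $H$ depending on $f$.

**Lemma 2.** *Almost every world is wild. The same holds for the perturbations of Section 4.3, for any fixed $r$.*

*Proof.* **(i) Small classes.** Fix a rational closed cube $B$ of half-side $b$, an integer $M$, and a scalar coordinate $y^j$ of $y$. Let $\mathcal H$ consist of the real functions on $B$ that satisfy $|\partial H/\partial y^j|\ge1/M$ and extend holomorphically, with bound $M$, to the concentric polydisc of radius $2b$. Set
$$E_\varepsilon(H)=\{s:(\rho(s),f(s))\in B,\ |H(\rho(s),f(s))|\le\varepsilon\}.$$
There are countably many such classes. Near any point where $\nabla_yH\ne0$, an analytic $H$ belongs to one of them. It therefore suffices to show, for fixed $\mathcal H$ and $\delta>0$, that almost surely no $H\in\mathcal H$ has $|E_0(H)|\ge2\delta$.

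Taylor series in $\mathcal H$ converge geometrically on $B$. Truncating and rounding them shows that $\mathcal H$ contains a uniform $\varepsilon$-net of size at most $\exp(C\log^C(1/\varepsilon))$.

**(ii) Independent detail.** The component $f^j$ is perturbed in at least one variable, say the first. Take $s$ with first coordinate in $[0,1/N)$, and put $s^i=s+(i/N)e_1$ for $0\le i<N$. Keep only the frequencies $\kappa e_1$ with $0\le\kappa<2N$ in (1). Discrete Parseval gives
$$\operatorname{Var}\Big(\sum_ic_if^j(s^i)\Big)\ge\lambda^2|c|^2,\qquad\lambda=\tau(2N)^{-\beta}.$$
Hence any $n$ of these values have joint density at most $\lambda^{-n}$.

Fix $H\in\mathcal H$ and condition on the other components of $f$. The event $s^i\in E_\varepsilon(H)$ confines $f^j(s^i)$ to an interval of length at most $2M\varepsilon$. Choose $\varepsilon$ so that $2M\varepsilon/\lambda=(2e)^{-1/\delta}$. The probability that at least $\delta N$ of the points lie in $E_\varepsilon(H)$ is then at most $2^N(2e)^{-N}=e^{-N}$.

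**(iii) Union bound.** If $|E_\varepsilon(H)|\ge2\delta$, the last event occurs for at least a fraction $\delta$ of the base points $s$. By Fubini and Markov, this has probability at most $e^{-N}/\delta$.

If some $H\in\mathcal H$ has $|E_0(H)|\ge2\delta$, then some net element has $|E_\varepsilon|\ge2\delta$. Since $\log(1/\varepsilon)=O(\log N)$, the probability is at most $\delta^{-1}\exp(C'\log^CN-N)$, which tends to zero. ∎

**Lemma 3.** *Let $f$ be wild.*

*(a) Let $H$ be analytic on all of $\mathbb R^{d+L}\times\mathbb R^{pm}$. For almost every $s$, if $H(\rho(s),f(s))=0$ then $H(\rho(s),y)=0$ for all $y$.*

*(b) Let $Z$ be the zero set of an analytic map on an open subset of $\mathbb R^{pm}\times\mathbb R^n$. Then $Z$ contains countably many connected analytic submanifolds, called **sheets**, each projecting submersively to $\mathbb R^{pm}$, such that for almost every $s$, every point of $Z$ above $f(s)$ lies on a sheet.*

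*Proof.* (a) Suppose $H(\rho(s),\cdot)$ vanishes at $f(s)$ but not identically. Then some $y$-derivative of $H$, possibly of order zero, vanishes there with non-zero gradient. Apply wildness to each of the countably many derivatives.

(b) Decompose $Z$ into connected analytic submanifolds. On each, the projection has maximal rank outside a proper analytic subset. By induction on dimension, we may assume its rank is constant on every piece. The sheets are the pieces of rank $pm$.

By the rank theorem, the other pieces project into countably many analytic submanifolds of positive codimension. Wildness implies that $f(s)$ avoids these for almost every $s$. ∎

### A.3 Avoiding Overdetermined Equations

Let $\omega$ collect the random series in use, as an element of a product of $C^1$ spaces. Let $X\subset\mathbb R^n$ be locally compact. Let $F(\omega,t)\in\mathbb R^J$ be continuous, and locally Lipschitz in $t\in X$, locally uniformly in $\omega$.

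A zero $(\omega,t)$ is **regular** if there is a bounded linear map $D$, sending the span of the Fourier modes onto $\mathbb R^J$, such that
$$F(\omega',t')-F(\omega'',t')=D(\omega'-\omega'')+o(\|\omega'-\omega''\|)$$
as $\omega',\omega''\to\omega$ and $t'\to t$.

**Lemma 4.** *If $J>n$, then almost surely there is no $t$ for which $(\omega,t)$ is a regular zero.*

*Proof.* At a regular zero, choose $J$ modes on whose span $W$ the map $D$ is invertible. Take a small closed product neighbourhood $U$ with compact second factor. If $(\omega',t')$ and $(\omega'',t'')$ are zeros in $U$ with $\omega'-\omega''\in W$, then
$$c\|\omega'-\omega''\|\le|F(\omega',t')-F(\omega'',t')|=|F(\omega'',t'')-F(\omega'',t')|\le C|t'-t''|.$$
Project the zeros in $U$ to the first factor. The resulting closed set meets each translate of $W$ in a Lipschitz image of a subset of $\mathbb R^n$, which is null in dimension $J$. By Fubini over the $J$ Gaussian coefficients, this set has probability zero. By separability, countably many such neighbourhoods cover all regular zeros. ∎

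## Appendix B. Proof of Proposition 1

By Lemmas 2 and 4, it suffices to show that every solution in a wild world is regular. Fix a wild $f$.

**(i) The $u_l$ are independent modulo constants.** Suppose $\sum_lc_lu_l\equiv C$. By Lemma 1(b),
$$\sum_lc_l\big(r_l(s)+\gamma v_l(f(s))\big)=C\quad\text{a.e.},\qquad v_l(y)=\operatorname{smax}_au_l(y_a).$$
For $\alpha>0$, $v_l$ is analytic. For $\alpha=0$, split $\mathcal S$ into finitely many sets on which all greedy actions $a_l$ are constant. On each set, replace $v_l$ by the analytic function $u_l(y_{a_l})$.

Lemma 3(a) lets us replace $f(s)$ by $y=(\theta,\dots,\theta)$, where $v_l(y)=u_l(\theta)+\alpha\log m$. Thus $\sum_lc_lr_l$ is almost everywhere constant, so $c=0$.

In particular, no $u_l$ is constant. Applying Lemma 3(a) to $u_l(y_a)-u_l(y_b)$ shows that ties between actions occur only on a null set.

**(ii) Linearising the values.** Let $f',f''\to f$ uniformly, and put $h=f'-f''$ and $w_l=V'_l-V''_l$. Since $\operatorname{smax}$ is $1$-Lipschitz, $\|w_l\|_\infty\le\gamma\|w_l\|_\infty+C\|h\|_\infty$. Therefore
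$$\|w_l\|_\infty\le C'\|h\|_\infty.\tag{3}$$
This bound holds on every bounded set of worlds. By (2), uniformly in $s$,
$$(Q'_l-Q''_l)(s,a)=\nabla u_l(f_a(s))\cdot h_a(s)+\gamma Kw_l(f_a(s))+o(\|h\|_\infty).$$
Convexity of $\operatorname{smax}$ gives
$$\pi''_l\cdot(Q'_l-Q''_l)\le w_l\le\pi'_l\cdot(Q'_l-Q''_l).$$
Both policies tend to $\pi_l$ almost everywhere, because ties are null. Write $P_lw(s)=\sum_a\pi_l(a|s)Kw(f_a(s))$. Dominated convergence gives
$$w_l-\gamma P_lw_l=\sum_a\pi_l(a|\cdot)\,\nabla u_l(f_a)\cdot h_a+o(\|h\|_\infty)\quad\text{in }L^1.\tag{4}$$

**(iii) Differentiating a probe.** The part of a probe involving $u$ equals $\sum_l\int\eta_l(r_l+\gamma V_l)$, where $\eta_l$ is the corresponding combination of the functions in Lemma 1(c). Let $\nu_l\in L^1$ be the solution, given by a Neumann series, of
$$\nu_l(x)=\eta_l(x)+\gamma\int\sum_a\pi_l(a|s)\,k(f_a(s),x)\,\nu_l(s)\,ds.\tag{5}$$
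By Lemma 1(a), $\nu_l$ extends analytically to $\mathbb R^d$, so it is bounded on $\mathcal S$. Moreover $\int\eta_lw_l=\int\nu_l(w_l-\gamma P_lw_l)$. By (4), this part of the probe has derivative
$$h\mapsto\gamma\sum_a\int G_a\cdot h_a,\qquad G_a(s)=\sum_l\nu_l(s)\,\pi_l(a|s)\,\nabla u_l(f_a(s)).$$
The remaining part of the probe consists of point evaluations of $f$, whose derivative is an atomic measure. Moving $t'$ near $t$ changes the increments by only $o(\|h\|_{C^1})$, by (3) and the continuity of $\eta_l$ in $t$. This is the expansion required for regularity.

**(iv) Surjectivity.** Suppose the derivative of some linear combination of the $J$ probes annihilates every mode. The modes span a dense subspace of the continuous functions. Hence the atomic part vanishes, and each $G_a$ vanishes almost everywhere.

Write $\pi_l(a|s)=b_{l,a}(f(s))$, where the $b_{l,a}$ are analytic and $\sum_ab_{l,a}=1$. For $\alpha>0$ use the softmax. For $\alpha=0$ use constants on each set from step (i). Lemma 3(a), applied to $\sum_aG_a=0$, gives for almost every $s$
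$$\sum_l\nu_l(s)\sum_ab_{l,a}(y)\nabla u_l(y_a)=0\quad\text{for all }y.$$
Taking $y=(\theta,\dots,\theta)$ yields $\sum_l\nu_l(s)\nabla u_l(\theta)=0$ for all $\theta$. By step (i), every $\nu_l$ vanishes. Then every $\eta_l$ vanishes by (5), and Lemma 1(c) shows that the combined probe is formally zero.

The probes are independent, so the combination was trivial. The derivative is therefore onto. ∎

## Appendix C. Proof of Theorem 1

The next lemma allows a translation, which Theorem 2 will need.

**Lemma 5 (Rigidity).** *Let $L\ge p+1$. For almost every world $f$, the following holds. If a world $\hat f$ and a vector $c\in\mathbb R^L$ satisfy $u(\hat f_a(s))=u(f_a(s))+c$ for all $s,a$, then $\hat f=f$.*

*Proof.* Take rational open boxes $O,O'\subset\mathbb R^p$ with disjoint projections on some axis $j$. Choose rational points $\theta_1,\dots,\theta_{p+2}\in O$ with distinct $j$th coordinates. Consider
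$$u(\theta'_i)-u(\theta_i)=u(\theta'_1)-u(\theta_1),\qquad2\le i\le p+2,\tag{6}$$
with unknowns $\theta'_1,\dots,\theta'_{p+2}\in O'$.

The probes are independent, since each $u_l(\theta_i)$ with $i\ge2$ occurs in only one. There are $(p+1)L>p(p+2)$ equations. By Proposition 1, almost surely none of these countably many systems has a solution. Hence $u(O)+c\not\subset u(O')$ for all such boxes and all $c$.

Fix $a$ and apply Lemma 3(b) to
$$Z=\{(y,\theta'):\theta'\ne y_a,\ u(\theta')=u(y_a)+c\}.$$
Submersions are open, so any sheet would supply boxes as above with $u(O)+c\subset u(O')$. Thus there are no sheets. It follows that $\hat f_a=f_a$ almost everywhere, and everywhere by continuity. ∎

**Part (a).** Equal $Q$-values give equal $V$, and hence equal $u$. Apply Lemma 5 with $c=0$.

**Part (b).** The system $u(\theta)=u(\theta')$, with $\theta\ne\theta'$, has $L$ equations in $2p$ unknowns. The system $Du(\theta)v=0$, with $v\ne0$, has $L$ equations in $2p-1$ unknowns. Here and below, a vector defined up to scale is normalised by setting one coordinate to $1$, which gives finitely many systems.

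By Proposition 1, $u$ is almost surely an injective immersion. Compactness then gives $c>0$ with $|u(\theta)-u(\theta')|\ge c|\theta-\theta'|$ on $\Theta$.

The map $K(r+\gamma\operatorname{smax}\tilde Q)$ is within $\gamma\varepsilon$ of $u$ in each coordinate. The objective at $f_a(s)$ is thus at most $\sqrt L(1+\gamma)\varepsilon$, and so is its minimum. Therefore $|u(\tilde f_a(s))-u(f_a(s))|\le2\sqrt L(1+\gamma)\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

Write $T(\theta)=\operatorname{im}Du(\theta)\subset\mathbb R^L$.

### D.1 Proof of Theorem 2(a)

**(i) General position.** Call $L\times p$ matrices $B_1,\dots,B_m$ *good* if each is injective and $\bigcap_{b\ne a}\operatorname{im}B_b=0$ for each $a$. Equivalently, each of the $m$ linear maps
$$(c,(v_b)_{b\ne a})\mapsto(B_bv_b-c)_{b\ne a}$$
is injective. Goodness is therefore the non-vanishing of a polynomial $\Gamma$, the product of their Gram determinants.

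The hypothesis on $L$ says $(m-1)(L-p)\ge L$. So $m-1$ generic subspaces of dimension $L-p$ span $\mathbb R^L$. Taking orthogonal complements shows $\Gamma\not\equiv0$.

Cover $\{\Gamma=0\}$ by countably many smooth families $B(t)$ with fewer than $mLp$ parameters. Put $\theta_a=(a,\dots,a)$ and apply Proposition 1 to the systems
$$Du(\theta_a)=B_a(t),\qquad1\le a\le m.\tag{7}$$
Almost surely, the analytic function $y\mapsto\Gamma(Du(y_1),\dots,Du(y_m))$ is not identically zero. Let $\Omega$ be the open set where it is non-zero. By Lemma 3(a), $f(s)\in\Omega$ for almost every $s$.

**(ii) The value shift is constant on sheets.** Let $\hat f$ have the same advantages as $f$, and put $w=\hat V-V$. Then
$$\hat u(\hat f_a(s))=u(f_a(s))+w(s)\quad\text{for all }s,a.\tag{8}$$
Apply Lemma 3(b) to
$$Z=\{(y,\hat y,z):y\in\Omega,\ \hat u(\hat y_a)=u(y_a)+z\ \text{for all }a\}.$$
At a point of a sheet, write $T_a=T(y_a)$ and $\hat T_a=\operatorname{im}D\hat u(\hat y_a)$. Tangent vectors satisfy
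$$D\hat u(\hat y_a)\,d\hat y_a=Du(y_a)\,dy_a+dz.\tag{9}$$
In $(\mathbb R^L)^m$, let $E=\bigoplus_aT_a$ and $\hat E=\bigoplus_a\hat T_a$, and let $\Delta$ be the diagonal. Every $dy$ occurs on a sheet, so $E+\Delta\subset\hat E+\Delta$. Goodness gives
$$\dim(E+\Delta)=mp+L\ge\dim(\hat E+\Delta).$$
The two spaces are therefore equal.

Take $e\in\hat T_a$. The vector with $e$ in slot $a$ and zero elsewhere can be written as $(e_b+c)_b$ with $e_b\in T_b$. Then $c\in\bigcap_{b\ne a}T_b=0$, so $e\in T_a$. Thus $\hat T_a\subset T_a$ for every $a$, and (9) gives $dz\in\bigcap_aT_a=0$. So $z$ is constant on each sheet.

**(iii) Conclusion.** Outside a null set, $w$ takes countably many values. It is Lipschitz by (2), so its derivative vanishes almost everywhere on each level set. Hence $w$ is a constant $c$.

It follows that $\hat u=u+\gamma c$, and (8) becomes $u(\hat f_a)=u(f_a)+(1-\gamma)c$. Since $L\ge p+1$, Lemma 5 gives $\hat f=f$. ∎

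### D.2 Proof of Theorem 2(b)

**(i) Pointwise injectivity.** Since $L\ge2p$, Proposition 1 shows that $u$ is almost surely an immersion. It also gives $T(\bar\theta_1)\cap T(\bar\theta_2)=0$ for a fixed pair $\bar\theta_1\ne\bar\theta_2$. In both cases there are $L$ equations in $2p-1$ unknowns.

We claim that, almost surely, the linear map
$$M_s(g,z)=\big(Du(f_a(s))g_a-z\big)_a$$
is injective for every $s$. A non-zero kernel element has $z\ne0$ and all $g_a\ne0$. Let $\theta_1,\dots,\theta_j$ be the distinct values among $f_1(s),f_2(s),f_3(s)$. We obtain a solution of
$$f_a(s)=\theta_{i(a)}\quad(a\le3),\qquad Du(\theta_i)v_i=Du(\theta_1)v_1\quad(2\le i\le j),$$
with all $v_i\ne0$, defined up to a common scale. This system has $3p+(j-1)L\ge(2j+1)p$ equations in $d+2jp-1$ unknowns. As $p\ge d$, Proposition 1 excludes it.

By compactness, $M_s$ is bounded below uniformly in $s$.

**(ii) A compactness argument.** We prove that
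$$\|f'-f\|_{L^2}\le C\|A^{f'}-A\|_{L^2}\quad\text{for all }f'\in\mathcal F.\tag{10}$$
Otherwise there are $f^n\ne f$ in $\mathcal F$ with $\|A^n-A\|_{L^2}=o(\|f^n-f\|_{L^2})$. By Arzelà–Ascoli, (3) and part (a), $f^n\to f$ uniformly.

Put $w^n=V^n-V$. Let $(g^n,z^n)$ be $(f^n-f,w^n)$ normalised to have $L^2$ norm one. The identity
$$u(f^n_a)-u(f_a)+\gamma Kw^n(f^n_a)-w^n=(A^n-A)(\cdot,a)$$
gives
$$M_s(g^n,z^n)=-\big(\gamma Kz^n(f^n_a)\big)_a+o(1)\quad\text{in }L^2.$$
Along a subsequence, $z^n$ converges weakly to some $z$. Then $Kz^n\to Kz$ uniformly on compact sets, so the right side converges strongly. By step (i), $(g^n,z^n)$ converges strongly to a non-zero pair $(g,z)$. With $v=\gamma Kz$, it satisfies
$$Du(f_a(s))g_a(s)+v(f_a(s))=z(s)\quad\text{for all }a\text{ and almost every }s.\tag{11}$$

**(iii) The limit is zero.** Consider the linear equations $Du(y_a)b_a-c=-v(y_a)$ for $a=1,2,3$, in unknowns $b_1,b_2,b_3,c$. The Gram determinant of the columns of their augmented matrix is analytic in $y$. By (11) it vanishes at almost every $f(s)$, so by Lemma 3(a) it vanishes identically.

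For $(y_1,y_2,y_3)=(\bar\theta_1,\bar\theta_2,\theta)$, the coefficient matrix is injective. The equations are therefore solvable for every $\theta$. The first two already determine $c$, so a single vector $c$ satisfies $c-v(\theta)\in T(\theta)$ for all $\theta$.

By (11) and step (i), $z(s)-c\in\bigcap_aT(f_a(s))=0$. Hence $z\equiv c$ and $v\equiv\gamma c$. Now $(1-\gamma)c\in T(\bar\theta_1)\cap T(\bar\theta_2)=0$. Thus $z=0$, and (11) gives $g=0$. This contradiction proves (10).

**(iv) Regret.** Subtracting the two regularised Bellman equations gives
$$V_l-V_l^{\tilde\pi}=\alpha\,\mathrm{KL}(\tilde\pi_l\,\|\,\pi_l)+\gamma P^{\tilde\pi_l}(V_l-V_l^{\tilde\pi}).\tag{12}$$
The last term is non-negative, so Pinsker's inequality yields $\|\tilde\pi-\pi\|_{L^2}\le C\sqrt\varepsilon$. By minimality, $\|\pi^{\tilde f}-\pi\|_{L^2}\le2C\sqrt\varepsilon$.

Optimal action probabilities are bounded below uniformly over worlds, because the $Q$-values are uniformly bounded. Since $A=\alpha\log\pi$, the claim follows from (10). ∎

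## Appendix E. Proof of Theorem 3

**Part (a).** The set $I$ is closed under taking parents, and the noise is independent across coordinates. The Bellman operator therefore preserves functions of $s_I$, and acts on them as the Bellman operator of $f_I$.

**Part (b).** By (a), assume that every variable is an ancestor of variable $1$. Lemma 5 and Section D.1 use only two properties:

1. wildness for functions $H$ of $y$ alone, which Lemma 2 supplies;
2. the absence of solutions to systems (6) and (7).

The probes in these systems involve only $u$. They remain linearly independent when restricted to *additive* maps, meaning sums of functions of one coordinate. For (6), test with bumps in coordinate $j$. For (7), use that the points $\theta_a$ differ in every coordinate. We show that any system with these two features and $J>n$ almost surely has no solution.

Let $\omega$ include both the world and reward perturbations. As $\alpha>0$, the implicit function theorem makes $V$, $\pi$ and the solution of (5) smooth functions of the world and rewards in the supremum norm.

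For $t\in X$ and $c\in\mathbb R^J$, write the corresponding combination of probes as $\sum_l\langle\zeta_l,u_l\rangle$. Here $\zeta_l$ is a finitely supported distribution. Define $\eta_l$ and $\nu_l$ as in Appendix B, and use superscripts for marginals. Define a signed measure $\mu_{l,i}$ on $\mathbb R$ by
$$\int\chi\,d\mu_{l,i}=\int\sum_a\pi_l(a|s)\,\chi(f_{a,i}(s))\,\nu_l(s)\,ds.\tag{13}$$
It has no atoms, since wildness makes every level set of $f_{a,i}$ null.

**(i) If $\nu_l^i=0$, then $\zeta_l^i=0$ and $\mu_{l,i}=0$.** Let $k_1$ be the one-dimensional Gaussian family. The $i$th marginal of (5) reads
$$\nu_l^i(x)=\langle\zeta_l^i+\gamma\mu_{l,i},\,k_1(\cdot,x)\rangle.$$
Up to positive smooth factors in $\theta$ and in $x$, $k_1(\theta,x)$ is $e^{\theta x/\sigma^2}$. The Laplace transform of a compactly supported distribution is entire and determines it. Hence $\zeta_l^i+\gamma\mu_{l,i}=0$. One term has finite support and the other is an atomless measure, so both vanish.

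**(ii) Almost surely, for all $t,c,l,i$: if $\mu_{l,i}=0$, then $\nu_l^{\operatorname{pa}(i)}=0$.** Suppose this implication fails. For some $a$, the $\operatorname{pa}(i)$-marginal $\bar\nu$ of $\pi_l(a|\cdot)\nu_l$ is then non-zero. Perturb $f_{a,i}$ in a direction $h(s_{\operatorname{pa}(i)})$. The derivative of (13) is
$$\int\bar\nu\,\chi'(f_{a,i})\,h+R(\chi,h),\qquad|R(\chi,h)|\le C\|\chi\|_\infty\|h\|_\infty,\tag{14}$$
where $R$ collects the changes in $\pi_l$ and $\nu_l$.

Put $J'=n+J+1$. The image of the measure $|\bar\nu|$ under $f_{a,i}$ is non-zero and atomless. It therefore charges $J'$ disjoint closed rational intervals. From a fixed countable family, choose smooth cutoffs with values in $[0,1]$ and disjoint supports, equal to one on these intervals.

Multiply each cutoff by $\sin(N\theta)$ or $\cos(N\theta)$. Since $|\sin|+|\cos|\ge1$, a large integer $N$ and suitable choices give functions $\chi_1,\dots,\chi_{J'}$ with
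$$\|\chi_j\|_\infty\le1,\qquad\int|\bar\nu\,\chi'_j(f_{a,i})|>C.$$
Consider any combination $\chi=\sum_jb_j\chi_j$ with $\max_j|b_j|=1$. As a functional of $h$, the first term of (14) has norm greater than $C$, while the second has norm at most $C$. The $J'$ derivatives are therefore linearly independent, and remain so on the dense span of the modes.

We have found a regular zero of the $J'$ equations $\int\chi_j\,d\mu_{l,i}=0$ in the $n+J$ unknowns $(t,c)$. Lemma 4 excludes this for all of the countably many choices of $l$, $i$ and $(\chi_j)$.

**(iii) Propagation.** The derivative of the combined probe with respect to $r_l$, in a direction $h(x_1)$, is $\int\nu_l^1h$. If the derivative of the system is not onto, then some $c\ne0$ has $\nu_l^1=0$ for all $l$.

By (i) and (ii), $\nu_l^i=0$ implies $\nu_l^j=0$ for every parent $j$ of $i$. Every variable is an ancestor of variable $1$, so all one-dimensional marginals of $\nu_l$ vanish. By (i), so do those of $\zeta_l$. The combined probe then vanishes on all additive maps, a contradiction.

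Every solution is thus regular, and Lemma 4 completes the proof. ∎

## Appendix F. Proof of Proposition 2

If $u\circ\hat f_a=u\circ f_a$ for all $a$, then $Q$ solves the Bellman equation of $\hat f$. The two worlds then have the same $Q$-values. Open sets below refer to the supremum norm.

**(a)** Fix $s_0$. The system $f_1(s_0)=\theta$, $c^\top Du(\theta)=0$, with $c\ne0$ up to scale, has $2p$ equations in $p+L-1$ unknowns. So $u$ is almost surely a submersion at $f_1(s_0)$, with fibres of positive dimension. There is therefore a compactly supported diffeomorphism $\psi$ that moves $f_1(s_0)$ and satisfies $u\circ\psi=u$. Take $\hat f_a=\psi\circ f_a$.

**(b)** Fix $\theta_0\ne\theta_1$. By Lemma 1(c), there are continuous rewards $r_1,\dots,r_p$ with $Kr=0$ and $D(Kr)$ equal to the identity at both points. These rewards are independent.

In the constant world $f_a\equiv\theta_0$, the map $u$ equals $Kr$ plus a constant. By (3), nearby worlds have maps $u$ that are $C^1$-close to this one on compact sets. Each such $u$ has a smooth inverse branch near $\theta_1$ whose domain contains every $u(f_a(s))$. Composing this branch with $u\circ f_a$ gives a different world with the same $Q$-values.

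**(c)** In a constant world $f_a\equiv\theta_a$, the map $u$ again equals $Kr$ plus a constant. Each $Kr_l$ is analytic and non-constant, so the $\theta_a$ can be chosen without ties for any goal. By (3), the greedy actions are the same in all nearby worlds.

**(d)** Add $t$ to one component of $f$. By (3), the logarithms of the optimal policies change by $O(t)$ uniformly, so their KL divergence from $\pi$ is $O(t^2)$. By (12), the new policies have regret $O(t^2)$ in $f$, and they have regret zero in the shifted world. The two worlds are at distance $|t|$, so any decoder errs by at least $|t|/2$ in one of them. ∎
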